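# A Short Proof of the Sharp Reward Bound for Off-policy Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner that relies on confounded data needs a lower bound on the reward of each action trajectory. Marmarelis et al. [2025] obtain one by reweighting rewards on either side of a quantile. We prove their bound with one elementary inequality, whose equality case is the worst-case weight. The argument covers every reward distribution, with no duality, exchange argument, or separate treatment of atoms. It establishes sharpness in the sense of the original proof, which constrains the weights after averaging over offline trajectories. We also determine what this averaging loses, and show by example that the accompanying claim of closed-loop optimality is false.

## 1 INTRODUCTION

Under hidden confounding, the online reward distribution is an unknown reweighting of the offline one. A sensitivity model confines the weights to an interval, and normalization fixes their mean. The central theorem of Marmarelis et al. [2025], their Sharp Reward Bound (Lemma 2), identifies the weight with the lowest expected reward.

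Our proof rests on a fact about two factors in $[0,1]$: the mean of their product is at most the mean of either factor, and indicators of nested events attain the smaller mean. One factor is a rescaled weight and the other indicates a high reward. Generating the reward from its rank supplies the nesting.

| Treatment | Route to the extremum | Atoms |
|---|---|---|
| Marmarelis et al. [2025] | Contradiction, mass transfer, three cases | Not covered at the threshold |
| Frauen et al. [2023] | Maximally shifted distributions | Separate discrete formula |
| Dorn et al. [2024] | Duality for conditional value at risk | Covered by the cited duality |
| Masten et al. [2025] | Distribution envelope, then construction of propensities | Covered by the construction |
| Olivas-Martinez and Tchetgen Tchetgen [2026] | Neyman–Pearson threshold and check loss | Separate finite case |
| This paper | One inequality and its equality case | No extra step |

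*Table 1. Approaches to the shared optimization problem. The papers differ in their causal models, and several prove much more.*

**Contributions.** We give a self-contained proof of the bound (Lemma 2, proved in §A.1). Two further results, neither needed for that proof, delimit the theorem. The bound is generally conservative for the unaveraged sensitivity model (Lemma 3). Maximizing it at every step need not give an optimal controller (Proposition 4).

## 2 BACKGROUND

### 2.1 CAUSAL INFERENCE

Bounds on counterfactual density ratios come from the marginal sensitivity model of Tan [2006], for which Dorn and Guo [2022] obtained sharp bounds by quantile balancing. The closest works to ours bound the whole outcome distribution. Masten and Poirier [2018] and Masten et al. [2025] derive the envelope that also results from our inequality. Frauen et al. [2023] obtain the extremal distribution by pushing forward a two-level density on a uniform variable, a representation that we borrow.

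Dalal and Tchetgen Tchetgen [2025] allow the density-ratio bound to depend on a pair of exposures. The value in our Lemma 3 is the average over exposures of the bound in their Theorem 2.

### 2.2 EXTREMAL WEIGHTS

The inequality we use is the upper bound of Fréchet [1951]. Removing the top ranks of a distribution is the trimming idea of Horowitz and Manski [1995]. An affine rescaling of the weights like ours appears in Dorn et al. [2024].

The shortest alternative we know follows Neyman and Pearson [1933]. One chooses a threshold $q$, assigns a fractional weight to any atom there, and checks that the resulting $g^*$ is feasible. One then integrates $(g-g^*)(Y-q)\ge0$. We compare the two arguments in §6.

## 3 THEORY

Let $X$ be the observed history, $\Pi$ the offline action trajectory, and $Y\in[0,\infty)$ the discounted reward. We fix regular versions of their conditional distributions.

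### 3.1 POTENTIAL OUTCOMES

Write $Y(\pi)$ for the reward from executing $\pi$, so that $Y=Y(\Pi)$. Fix $(\pi,x)$. The target is $\mathbb E[Y(\pi)\mid X=x]$. The data supply the law $\mu$ of $Y$ given $\Pi=\pi$ and $X=x$.

**Definition 1 (Upper Quantile).** *For $y\ge0$ and $0<u<1$, let*
$$S(y)\triangleq\mu\big((y,\infty)\big),\qquad Q_u\triangleq\min\{y\ge0:S(y)\le u\}.$$

The minimum exists because $S$ is right-continuous and decreases to zero. The map $u\mapsto Q_u$ is nonincreasing, and
$$Q_u>y\iff u<S(y).\tag{1}$$
In particular, $Q_U$ has law $\mu$ when $U$ is uniform on $(0,1)$.

### 3.2 SENSITIVITY ANALYSIS

**Definition 2 (Sensitivity Model; Marmarelis et al., 2025).** *Given $\Gamma\ge1$, put $\Lambda\triangleq\Gamma^{\|\Pi-\pi\|}$. The model requires, for every $\pi$ and every Borel set $E$, that almost surely*
$$\Lambda^{-1}\mu(E)\le \mathbb P\big(Y(\pi)\in E\mid\Pi,X=x\big)\le\Lambda\,\mu(E).\tag{2}$$

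The original takes the least such $\Gamma$, whereas we allow any. Set
$$a\triangleq\mathbb E[\Lambda^{-1}\mid X=x],\qquad b\triangleq\mathbb E[\Lambda\mid X=x].$$
We assume $b<\infty$, as the original formula requires.

**Definition 3 (Admissible Kernel).** *A measurable function $g$ is admissible if $a\le g\le b$ holds $\mu$-almost everywhere and $\mathbb E_\mu[g(Y)]=1$.*

These are the kernel bounds and the balancing criterion of the original paper.

**Proposition 1 (Averaged Constraint).** *Under Definition 2, the law of $Y(\pi)$ given $X=x$ has an admissible density with respect to $\mu$.*

Indeed, averaging (2) over $\Pi$ places this probability law between $a\mu$ and $b\mu$.

### 3.3 PARTIAL IDENTIFICATION

If $\Lambda=1$ almost surely, the only admissible kernel is $1$ and the target equals $\mathbb E_\mu[Y]$. Otherwise $a<1<b$, which we assume for the rest of this section.

**Lemma 2 (Sharp Reward Bound).** *Let $\tau\triangleq(b-1)/(b-a)$. There is an admissible kernel with*
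$$g^-(y)=\begin{cases}b&\text{if }y<Q_\tau,\\ a&\text{if }y>Q_\tau,\end{cases}$$
*and every admissible $g$ satisfies*
$$\mathbb E_\mu[Yg(Y)]\ \ge\ B\triangleq\mathbb E_\mu[Yg^-(Y)].$$
*Hence $\mathbb E[Y(\pi)\mid X=x]\ge B$, and a reward with the admissible law $g^-\,\mathrm d\mu$ has mean exactly $B$.*

The last sentence contains both assertions of the original proof, validity and sharpness [Marmarelis et al., 2025, §A.1]. Our statement makes two conventions precise, and §5 shows that both are necessary.

- With this value of $\tau$, the quantile must be measured from the top.
- If $\mu$ has an atom at $Q_\tau$, balance determines the weight there. Otherwise that weight is immaterial, and $g^-$ is the original kernel.

One could ask for more, namely that $B$ be attained by potential outcomes satisfying (2) itself. This is usually impossible. Define
$$h_\lambda(s)\triangleq\max\{s/\lambda,\ 1-\lambda(1-s)\},\qquad L\triangleq\int_0^\infty\mathbb E\big[h_\Lambda(S(y))\mid X=x\big]\,\mathrm dy.$$

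**Lemma 3 (Cost of Averaging).**

*(i) Definition 2 implies $\mathbb E[Y(\pi)\mid X=x]\ge L$. A single family of potential outcomes satisfies Definition 2, reproduces the law of $(X,\Pi,Y)$, and attains $L$ for all $\pi$.*

*(ii) We have $L\ge B$. If $\mu$ is atomless with finite mean, equality holds exactly when, given $X=x$, $\Lambda$ is almost surely constant on $\{\Lambda>1\}$.*

## 4 MINIMAX CONTROL

By Lemma 3(i), any trajectory that maximizes $L$ has the best worst-case reward among fixed trajectories. By Lemma 2, the same holds for $B$ under the averaged constraint.

The Minimax Control lemma of Marmarelis et al. [2025] claims more. It concerns the controller that repeatedly maximizes $B$ and executes the first action, and asserts that this controller reaches the minimax Bellman value. That claim has a counterexample.

**Proposition 4 (Feedback Gap).** *For every discount $\gamma\in(0,1)$, there is a fully observed system with four states, two actions, and $\Gamma=1$ in which this controller has initial value $3\gamma/4$, while the Bellman value is $\gamma$.*

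The obstruction is the classical gap between open-loop feedback and optimal feedback [Dreyfus, 1964]. The original argument moves a maximum over future actions inside an expectation over the next state, which can increase the value.

## 5 EXAMPLES

**Averaging.** Let $\Pi$ be uniform on $\{0,1,2\}$, and let $Y$ be independent of $\Pi$ and uniform on $[0,1]$. Take $\pi=0$ and $\Gamma=2$. Then $a=7/12$, $b=7/3$, $\tau=16/21$, and $Q_\tau=5/21$. Since $\int_0^1h_\lambda(s)\,\mathrm ds=1/(1+\lambda)$,
$$B=\frac a2+\frac{b-a}{2}Q_\tau^2=\frac{43}{126}\ <\ \frac{31}{90}=\frac13\Big(\frac12+\frac13+\frac15\Big)=L.$$

**Quantile direction.** In the same example, the usual lower $\tau$-quantile is $16/21$. Using it gives a kernel of mass $23/12$ and a purported lower bound of $403/504$. This exceeds the unconfounded mean $1/2$.

**Atoms.** If $Y\equiv1$, then (2) forces $Y(\pi)=1$. Assigning weight $b$ at the threshold would give the false bound $b>1$.

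## 6 DISCUSSION

The simplification comes from defining the kernel through the rank event $\{U<\tau\}$. Its range and mean are then immediate, and its value at an atom never has to be computed. That event is nested with every event $\{Y>y\}$, so a single display bounds all competitors and shows that the bound is attained. The display also gives stochastic dominance, so the same kernel is worst for every nonnegative, nondecreasing utility.

### 6.1 LIMITATIONS

The ingredients are classical, and our contribution to Lemma 2 is their arrangement. The saving over the Neyman–Pearson argument is modest. Its comparison step is as short as ours, and what we remove is the explicit construction and verification of the weight at the threshold.

As in the original paper, sharpness is relative to the law of $(X,\Pi,Y)$. Further knowledge of the dynamics could tighten both $B$ and $L$.

## 7 CONCLUSION

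The Sharp Reward Bound follows from bounding a product by each of its factors. It is valid under the trajectory sensitivity model and exact for the averaged constraint, for every reward distribution.

## A PROOFS

### A.1 LEMMA 2

*Proof.* Realize $\mu$ as the law of $Y=Q_U$ with $U$ uniform, and define
$$g^-(Y)\triangleq b-(b-a)\,\mathbb P(U<\tau\mid Y).$$
This lies in $[a,b]$ and has mean $b-(b-a)\tau=1$. It has the stated form because $Y>Q_\tau$ forces $U<\tau$, while $Y<Q_\tau$ forces $U>\tau$.

For any admissible $g$, the factors $\frac{b-g(Y)}{b-a}$ and $\mathbf 1\{Y>y\}$ lie in $[0,1]$ and have means $\tau$ and $S(y)$. Their product is at most either factor. Since $\{Y>y\}=\{U<S(y)\}$ by (1),
$$\mathbb E\Big[\frac{b-g(Y)}{b-a}\mathbf 1\{Y>y\}\Big]\le\min\{\tau,S(y)\}=\mathbb P(U<\tau,\ Y>y)=\mathbb E\Big[\frac{b-g^-(Y)}{b-a}\mathbf 1\{Y>y\}\Big].\tag{3}$$
Thus $\mathbb E[g(Y)\mathbf 1\{Y>y\}]\ge\mathbb E[g^-(Y)\mathbf 1\{Y>y\}]$. Integrating over $y\ge0$ gives $\mathbb E[Yg(Y)]\ge B$ by Tonelli's theorem. By Proposition 1, this applies to the density of $Y(\pi)$. □

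### A.2 LEMMA 3

*Proof.* We condition on $X=x$ throughout.

**(i)** Apply the lower bound in (2) to $(y,\infty)$ and the upper bound to its complement. Together they give
$$\mathbb P(Y(\pi)>y\mid\Pi)\ge h_\Lambda(S(y)).\tag{4}$$
Averaging over $\Pi$ and integrating over $y$ proves the bound.

For attainment, draw $(X,\Pi)$ from its observed law and draw one independent uniform $U$. For every $\pi$, set
$$V_\pi\triangleq\min\{\Lambda U,\ 1-(1-U)/\Lambda\}\in(0,1),\qquad Y(\pi)\triangleq Q_{V_\pi},$$
where $Q$ is the upper quantile function at $(\pi,X)$. It is jointly measurable by (1). At $\pi=\Pi$ we have $\Lambda=1$ and $V_\pi=U$, so $(X,\Pi,Y(\Pi))$ has the observed law.

For $s\in[0,1]$, the event $\{V_\pi<s\}$ equals $\{U<h_\Lambda(s)\}$. The function $h_\Lambda$ is continuous and piecewise linear, with slopes $\Lambda^{-1}$ and $\Lambda$. Given $\Pi$, the variable $V_\pi$ therefore has a density between these two values on $(0,1)$. Integrating that density over $\{u:Q_u\in E\}$, a set of length $\mu(E)$, proves (2). Finally, (1) gives equality in (4).

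**(ii)** By the equalities in (3),
$$B=\int_0^\infty\big(bS(y)-(b-a)\min\{\tau,S(y)\}\big)\,\mathrm dy=\int_0^\infty\max\{aS(y),\ 1-b(1-S(y))\}\,\mathrm dy.$$
Let $D_y$ be the difference between the two branches of $h_\Lambda(S(y))$:
$$D_y\triangleq1-\Lambda(1-S(y))-\frac{S(y)}\Lambda=\big(\Lambda-\Lambda^{-1}\big)\big(S(y)-T\big),\qquad T\triangleq\frac{\Lambda}{1+\Lambda}.$$
It is integrable because $b<\infty$. The integrands of $L$ and $B$ are $aS(y)+\mathbb E[D_y^+]$ and $aS(y)+(\mathbb E D_y)^+$, respectively. Their difference is
$$\min\{\mathbb E[D_y^+],\ \mathbb E[D_y^-]\}\ge0,\tag{5}$$
so $L\ge B$.

If $\Lambda$ is constant on $\{\Lambda>1\}$, then $D_y$ takes at most one nonzero value. Hence (5) vanishes and $L=B$.

Otherwise there are $1/2<s_1<s_2<1$ such that $\{1/2<T\le s_1\}$ and $\{T\ge s_2\}$ both have positive probability. Then (5) is positive whenever $s_1<S(y)<s_2$. If $\mu$ is atomless, $S$ runs continuously from $1$ to $0$, so this happens on an interval of positive length. A finite mean gives $B<\infty$, and therefore $L>B$. □

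### A.3 PROPOSITION 4

*Proof.* Take states $\{\mathrm{start},0,1,\mathrm{stop}\}$ and actions $\{0,1\}$. The system begins at start and evolves as follows.

- At start, action $0$ pays $3\gamma/4$ and leads to stop.
- At start, action $1$ pays nothing and leads to state $0$ or $1$ according to a fair coin.
- At state $i\in\{0,1\}$, action $i$ pays $1$ and the other action pays nothing. Both lead to stop.
- The state stop is absorbing and pays nothing.

The reference policy chooses actions by independent fair coins. Thus $\Pi$ is independent of every $Y(\pi)$, and $\Gamma=1$. There is no confounding uncertainty, so the reward bound is the true expected reward and the minimax Bellman equation is the ordinary one.

A fixed trajectory beginning with action $1$ matches the coin with probability $1/2$, so it is worth $\gamma/2$. The controller therefore chooses action $0$ and receives $3\gamma/4$. The optimal policy chooses action $1$, observes the state, and matches it. Its value is $\gamma$. □
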